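# BUDGET-CONSTRAINED STOCHASTIC APPROXIMATION VIA ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Shanbhag and Blanchet (2015) showed that four projected stochastic approximation (SA) schemes converge linearly in mean square when both samples and projections are budgeted. We give a shorter, self-contained proof with the same rates and constants. (I) The two constant sample-size bounds follow from one telescoping sum and a one-line estimate of the sample size; (II) the same sum and a second one-line estimate give the two increasing sample-size bounds; (III) the original requirement that diminishing steplengths be sufficiently small becomes an explicit threshold, beyond which the bounds can fail.

## 1 INTRODUCTION

In the method of Robbins and Monro (1951), every sampled gradient leads to a new iterate. When projections are expensive, it pays to average many samples per step, and one must decide how to spread a simulation budget over the steps. Shanbhag and Blanchet (2015), henceforth SB, studied this decision for the problem

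$$\min_{x\in X}\ f(x):=\mathbb E[f(x,\xi)],$$

where $X\subseteq\mathbb R^n$ is nonempty, compact and convex. The function $f$ is continuously differentiable, and there are constants $0<\eta\le L$ such that, for $x,y\in X$,

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\eta\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{1}$$

Let $x^*$ be the minimizer and let $D\ge\max_{x\in X}\|x-x^*\|^2$. From a possibly random $x_1\in X$, the scheme computes

$$x_{k+1}:=\Pi_X\Big(x_k-\gamma_k\nabla f(x_k)-\frac{\gamma_k}{N_k}\sum_{i=1}^{N_k}w_{i,k}\Big),\qquad k=1,\dots,K,$$

where $w_{i,k}:=\nabla_xf(x_k,\xi_{i,k})-\nabla f(x_k)$. Conditionally on $x_1$ and all earlier samples, each $w_{i,k}$ has mean zero and second moment at most $\nu^2$. We use two textbook facts about the Euclidean projection (Bertsekas 1999, Chapter 2): $\Pi_X$ is nonexpansive, and $x^*=\Pi_X(x^*-\gamma\nabla f(x^*))$ for every $\gamma>0$.

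There are $M$ samples and $\bar K<M$ projections available, and the run is planned for $K\le\bar K$ steps. The steplengths are either constant, $\gamma_k=\gamma>0$, or diminishing:

$$\gamma_k=\frac{\theta}{k},\qquad 0<\theta\le\frac{2\bar K}{\bar K+1}\cdot\frac{\eta}{L^2}. \tag{2}$$

Put $q_k:=1-2\eta\gamma_k+\gamma_k^2L^2\ge0$, written $q$ when the steplength is constant. SB take $\theta$ sufficiently small and use that this quadratic decreases in the steplength, which is the case for $\theta\le\eta/L^2$. Condition (2) includes that entire range.

Table 1 lists their sampling rules, each of which is paired with either steplength rule. We assume that every $q_k$ by which we divide is nonzero, as it must be for the rules and bounds to be defined. In both rows the unrounded sample sizes sum to $M-K$, so $\sum_{k=1}^KN_k\le M$.

| Scheme | Sample size $N_k$ | $\beta_K$ |
|---|---|---|
| Constant $N$ | $\lceil\beta_Kq_K^{-K}\rceil=\lceil M/K-1\rceil$ | $(M/K-1)\,q_K^K$ |
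| Increasing $N$ | $\lceil\beta_K/(q_1\cdots q_k)\rceil$ | $(M-K)\big/\sum_{j=1}^K(q_1\cdots q_j)^{-1}$ |

Table 1: The sampling rules of SB.

**Research question:** The main result of SB (their Theorems 3 and 6) is a linear rate for each of the four schemes. Their proof unrolls a one-step recursion into sums of products of the $q_k$. It then estimates those sums in four cases (their Propositions 2 and 5), and finally compares the resulting bounds across horizons. **Can the final bounds be reached directly, with no loss in rate or constant?** They can, if the comparison with the horizon $\bar K$ is made first, on the contraction factors and sample sizes themselves. Our contributions are as follows:

(I) Every step contracts by the single factor $q_{\bar K}$, up to noise, so the rescaled error telescopes (Lemma 1). This gives the constant sample-size bounds (Theorem 2) with no products to estimate and no intermediate propositions.

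(II) The same inequality gives the increasing sample-size bounds (Theorem 3). In both theorems, the two steplength rules are treated together until the final sum is evaluated.

(III) An example shows that the argument can hold with equality and that the constant in (2) cannot be increased (Section 4). The proofs do not depend on this example.

The tools are classical, and we claim only the shorter route to the theorem. The closest earlier work is the following.

**Variable sample sizes:** Linear convergence under geometrically growing batches appears in Friedlander and Schmidt (2012) and Byrd et al. (2012). The shortest related proofs we know are the induction of Bottou, Curtis, and Nocedal (2018, Theorem 5.1) and the unrolling argument of Lei and Shanbhag (2020, Lemma 1 and Proposition 1). Both concern unconstrained problems with constant steplengths, and both prove a rate strictly slower than their one-step contraction. The first gives up part of the contraction to absorb the noise. The second has a constant that diverges as the sampling rate approaches the contraction rate, which is exactly the case SB prescribe. Neither yields the four bounds below.

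**Rescaled recursions:** The one-step estimate in our proof is standard and corresponds to Lemma 1 of SB. We prove it in full. Dividing a recursion by its rate to make it telescope is the discrete Grönwall device, used for stochastic gradient methods by Stich (2019) and Chewi (2026), among many others. Lei and Shanbhag (2020) use the same rescaling for their central limit theorems.

Sections 2 and 3 treat constant and increasing sample sizes, Section 4 gives the example, and Section 5 concludes.

## 2 ERROR BOUNDS FOR CONSTANT SAMPLE SIZES

Throughout, $\rho:=q_{\bar K}$, so that $\rho=q$ for constant steplengths. Our first inequality holds for arbitrary deterministic sample sizes.

**Lemma 1** Suppose the steplengths are constant or satisfy (2). Then for $1\le k\le K\le\bar K$,

$$\mathbb E[\|x_{k+1}-x^*\|^2]\le\rho^k\,(D+\nu^2V),\qquad\text{where } V:=\sum_{j=1}^K\frac{\gamma_j^2}{\rho^jN_j}.$$

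*Proof.* For $j\le K$, we have

$$\rho-q_j=(\gamma_j-\gamma_{\bar K})\big(2\eta-L^2(\gamma_j+\gamma_{\bar K})\big)\ge0, \tag{3}$$

since the first factor vanishes for constant steplengths and both factors are nonnegative under (2). Let $e_j:=x_j-x^*$ and $u_j:=e_j-\gamma_j(\nabla f(x_j)-\nabla f(x^*))$. Expanding the square and using (1) and (3) gives $\|u_j\|^2\le q_j\|e_j\|^2\le\rho\|e_j\|^2$.

The vectors $u_j,w_{1,j},\dots,w_{N_j,j}$ are orthogonal in mean square, because each noise term has mean zero given its predecessors. The two projection facts and Pythagoras' theorem therefore give

$$\mathbb E[\|e_{j+1}\|^2]\le\mathbb E\Big[\Big\|u_j-\frac{\gamma_j}{N_j}\sum_{i=1}^{N_j}w_{i,j}\Big\|^2\Big]\le\rho\,\mathbb E[\|e_j\|^2]+\frac{\gamma_j^2\nu^2}{N_j}.$$

Divide by $\rho^j$ and sum over $j=1,\dots,k$. The errors telescope, leaving $\rho^{-k}\mathbb E[\|e_{k+1}\|^2]\le\mathbb E[\|e_1\|^2]+\nu^2V\le D+\nu^2V$. ∎

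**Theorem 2 (Linear rate for constant sample sizes; SB, Theorem 3)** Let $N_k$ follow the first row of Table 1, and let $1\le k\le K\le\bar K$.

(i) If $\gamma_k=\gamma$ and $q<1$, then
$$\mathbb E[\|x_{k+1}-x^*\|^2]\le q^k\left(D+\frac{\min(\bar K,(1-q)^{-1})\,\gamma^2\nu^2}{\beta_{\bar K}}\right).$$

(ii) If $\gamma_k=\theta/k$ as in (2), then
$$\mathbb E[\|x_{k+1}-x^*\|^2]\le q_{\bar K}^k\left(D+\frac{\pi^2\theta^2\nu^2}{6\beta_{\bar K}}\right).$$

*Proof.* Since $N_j\ge M/K-1\ge M/\bar K-1=\beta_{\bar K}\rho^{-\bar K}$, we have

$$\beta_{\bar K}V\le\sum_{j=1}^{\bar K}\gamma_j^2\rho^{\bar K-j}.$$

In (i), this sum is geometric and at most $\gamma^2\min(\bar K,(1-q)^{-1})$. In (ii), $\gamma_{\bar K}<2\eta/L^2$ gives $\rho<1$, so the sum is at most $\sum_{j\ge1}\theta^2/j^2=\pi^2\theta^2/6$. Apply Lemma 1. ∎

**Remark:** Comparing sample sizes first removes a delicate step. To compare their error bounds in case (ii), SB invoke that $(M/K-1)q_K^K$ decreases in $K$. This needs a separate argument and a further restriction on $\theta$: for $\eta=L=1$, $\theta=0.9$ and $M=10$, one finds $\beta_1=0.09<0.36<\beta_2$. The proof above needs only that $M/K$ decreases.

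## 3 ERROR BOUNDS FOR INCREASING SAMPLE SIZES

For the second sampling rule, only the estimate of $V$ changes.

**Theorem 3 (Linear rate for increasing sample sizes; SB, Theorem 6)** Let $N_k$ follow the second row of Table 1, and let $1\le k\le K\le\bar K$.

(i) If $\gamma_k=\gamma$, then
$$\mathbb E[\|x_{k+1}-x^*\|^2]\le q^k\left(D+\frac{\gamma^2\nu^2\bar K}{\beta_{\bar K}}\right).$$

(ii) If $\gamma_k=\theta/k$ as in (2), then
$$\mathbb E[\|x_{k+1}-x^*\|^2]\le q_{\bar K}^k\left(D+\frac{\pi^2\theta^2\nu^2}{6\beta_{\bar K}}\right).$$

*Proof.* The numerator of $\beta_K$ decreases with $K$ and its denominator increases, so $\beta_K\ge\beta_{\bar K}$. With (3), this gives $N_j\ge\beta_{\bar K}\rho^{-j}$, and hence

$$\beta_{\bar K}V\le\sum_{j=1}^{\bar K}\gamma_j^2.$$

This sum equals $\bar K\gamma^2$ in (i) and is at most $\pi^2\theta^2/6$ in (ii). Apply Lemma 1. ∎

**Remark:** Theorems 2 and 3 cover every iterate of a run that uses the full projection budget ($K=\bar K$), as well as the last iterate of any shorter run ($k=K$). Propositions 2 and 5 of SB, which precede the theorems in the original proof, are now the special case $k=K=\bar K$.

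## 4 A QUADRATIC EXAMPLE

Let $X=[-1,1]$, $x_1=1$ and $f(x,\xi)=x^2/2+\xi x$. The samples are independent and equal $\pm\nu$ with equal probability, where $0<\nu\le1$. Then $x^*=0$, $\eta=L=D=1$ and $q_k=(1-\gamma_k)^2$. Write $\bar\xi_k$ for the mean of the $k$th batch.

**Equality in the bound:** Take increasing sample sizes with $\gamma=1/2$, $K=\bar K$ and $M=K+\sum_{j=1}^K4^j$. Then $q=1/4$, $\beta_K=1$ and $N_k=4^k$. The projection is inactive and $x_{k+1}=(x_k-\bar\xi_k)/2$, so

$$4^k\,\mathbb E[x_{k+1}^2]=4^{k-1}\,\mathbb E[x_k^2]+\nu^2/4.$$

Thus $\mathbb E[x_{K+1}^2]=4^{-K}(1+K\nu^2/4)$, which is exactly the bound of Theorem 3(i).

**Necessity of the steplength restriction:** Let $\bar K\ge2$ and $\gamma_k=\theta/k$ with $2\bar K/(\bar K+1)<\theta<2$. Every $q_k$ lies in $(0,1)$, but the identity in (3) now gives $q_1>q_{\bar K}$. As $\nu\to0$, the error $\mathbb E[x_2^2]$ tends to $(1-\theta)^2=q_1$. The bounds of Theorems 2(ii) and 3(ii) at $k=1$ tend to $q_{\bar K}$, so both fail for small $\nu$. Hence the factor $2\bar K/(\bar K+1)$ in (2) cannot be increased.

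## 5 CONCLUDING REMARKS

All four budget-constrained linear rates follow from one telescoping sum, once each contraction factor and each sample size is bounded in terms of the horizon $\bar K$. The argument keeps the original constants and makes the admissible diminishing steplengths explicit. It uses $\nabla f$ only through (1) and the fixed-point equation for $x^*$, so it applies unchanged to strongly monotone, Lipschitz stochastic variational inequalities on $X$.
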